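\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\ind}{\mathbf 1}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}

\title{Counterexamples to the Consistency of the Original
Adaptive Multiple Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marin, Pudlo and Sedki proved that Adaptive Multiple Importance Sampling
(AMIS) is consistent once recycling is removed from its learning step. We
show that their hypotheses do not suffice for the original algorithm. For
polynomial sample sizes, we give an explicit curve of bivariate Gaussian
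proposals on which the unnormalised AMIS estimate of a probability diverges,
with probability as close to one as desired. For arbitrary sample sizes, we
construct proposals arbitrarily close to the target on which the AMIS fails.
This second construction also covers self-normalised learning, provided the
first sample has at least two points. Finally, the unnormalised AMIS with
jointly continuous proposals is consistent if the largest weighted value of
the learning function grows with the parameter below an explicit exponential
rate, and it can fail at that rate. All our families are built for the
purpose; none is a standard location and scale family.
\end{abstract}

\section{Introduction}

Importance sampling approximates a target distribution $\Pi$, with density
$\pi$, by weighting draws from a proposal. Its accuracy depends on the
proposal, and adaptive schemes therefore learn one within a family
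$\{Q(\theta)\}$ with densities $q(\cdot,\theta)$. At iteration $t$ they draw
$X^t_1,\dots,X^t_{N_t}$ from $Q(\theta_t)$ and compute a new estimate
$\theta_{t+1}$ of an ideal parameter $\theta^\ast=\Pi(h)$, where $h$ is a
known function.

The AMIS of \citet{CMMR} reweights all past particles at each iteration, using
the mixture weights of \citet{VG} and \citet{OZ}. After $T$ iterations, its
estimate of $\Pi(\psi)$ is
\begin{equation}\label{eq:est}
\hPi_T(\psi)=\sum_{t=1}^T\sum_{i=1}^{N_t}
\frac{\pi(X^t_i)\psi(X^t_i)}{S_T(X^t_i)},
\qquad S_T(x)=\sum_{t=1}^T N_t\,q(x,\theta_t),
\end{equation}
and the same weights produce $\theta_{T+1}$. The weight of a particle thus
depends on proposals that this particle helped to select. \citet{CMMR}
pointed out the resulting bias. They obtained consistency when $T$ is fixed
and only the last sample size grows, and left the limit $T\to\infty$ open.

\citet{MPS} treated that limit for a modified algorithm, which learns
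$\theta_{t+1}$ from the last sample alone and uses \eqref{eq:est} only for
the output. They need little more than continuity, finite variances and
$\sum_t1/N_t<\infty$. Commenting on their simulations, they also suggested
that the bias of the original learning step accumulates. \citet{TK} and
\citet{DP} proved consistency for schemes that learn from the whole past but
keep the classical weights. The latter authors note, in their Remark~2, that
their martingale method does not reach mixture weights. \citet{HGS} handle
mixture weights in a likelihood-free setting, when the denominators are
bounded below and lie in a compact class. We know of no earlier example in
which the AMIS, run with its own moment update, is inconsistent.

We ask whether the theorem of \citet{MPS} survives without their
modification, and show that it does not.
\begin{itemize}
\item Theorem~\ref{thm:gauss} gives a counterexample in closed form, with a
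Gaussian target, Gaussian proposals, the unnormalised update and, for
instance, $N_t=t^2$. The modified AMIS is strongly consistent there. With high
probability, the original one diverges like the logarithm of the number of
draws.
\item Theorem~\ref{thm:any} shows that neither larger samples, nor stronger
moment conditions, nor self-normalisation (when $N_1\ge2$) repairs the
statement. Here the family depends on the sample sizes and is not explicit.
\item Theorem~\ref{thm:sharp} gives a growth condition on the weights that
does repair it for the unnormalised update, with the best possible constant.
\end{itemize}

All the failures come from one source. A particle enters \eqref{eq:est} with a
weight that later proposals are supposed to erode. If those proposals avoid
the particle, its weight stays, while new particles keep adding mass. In the
Gaussian example the algorithm does this by itself. Erosion moves the
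parameter, so the parameter comes to rest at proposals that erode almost
nothing. In the other examples, the value of the parameter encodes the
positions of the particles. Storing a sample in an iterate is a known device
in lower bounds for learning algorithms; see for instance \citet{SSK}.

Section~\ref{sec:schemes} describes the algorithms and
Section~\ref{sec:results} states the results.
Sections~\ref{sec:gauss}--\ref{sec:sharp} contain the proofs, and
Section~\ref{sec:disc} discusses their scope. The Appendix collects three
standard martingale inequalities.

\section{The original and the modified AMIS schemes}\label{sec:schemes}

The sample sizes $N_t\ge1$ and the initial value $\theta_1$ are deterministic.
Write $\Omega_t=N_1+\dots+N_t$ and $q_t=q(\cdot,\theta_t)$, with $\Omega_0=0$
and $S_0=0$. Let $\mathcal F_t$ be generated by the first $t-1$ samples. Given
$\mathcal F_t$, the particles $X^t_i$ are independent with density $q_t$. The
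schemes differ only in their learning step:
\begin{align}
\theta_{t+1}&=\frac1{N_t}\sum_{i=1}^{N_t}
\frac{\pi(X^t_i)}{q_t(X^t_i)}h(X^t_i),\tag{M}\\
\theta_{t+1}&=\hPi_t(h),\tag{O}\\
\theta_{t+1}&=\hPi_t(h)\big/\hPi_t(1).\tag{N}
\end{align}
Rule (M) is the modified AMIS. Rule (O) is the original AMIS in the framework
of \citet{MPS}, and is the recursion examined in Section~5 of \citet{CMMR}.
Rule (N) is the self-normalised form used in applications.

\section{Inconsistency results}\label{sec:results}

\subsection{Assumptions on the proposals}

Throughout, $\X$ is an open subset of a Euclidean space with Lebesgue
measure, and the parameter ranges over $\R^d$.

\begin{defi}
The triple $(\pi,h,q)$ is \emph{admissible} if $\pi>0$ on $\X$, if $q$ is
positive and jointly continuous on $\X\times\R^d$, and if
$v(\theta)=\int\pi^2(x)\|h(x)\|^2/q(x,\theta)\,\dd x$ is finite and
continuous.
\end{defi}

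An admissible triple satisfies the standing hypotheses of \citet{MPS}, and $h$
is in their class $\mathcal G^2$. Their result (Theorems~2 and~4 of the arXiv
version of May 2014) then reads as follows.

\begin{quote}
Suppose that $(N_t)$ is increasing and $\sum_t1/N_t<\infty$. Under (M),
$\theta_t\to\theta^\ast$ almost surely. Put
$\underline q_\eps(x)=\inf\{q(x,\theta):\|\theta-\theta^\ast\|\le\eps\}$. If,
for some $\eps>0$, the map
$\theta\mapsto\int(\pi\psi/\underline q_\eps)^2q(\cdot,\theta)$ is finite, and
continuous at $\theta^\ast$, then $\hPi_T(\psi)\to\Pi(\psi)$ almost surely.
\end{quote}
We use it only to compare the algorithms.

\subsection{Divergence with Gaussian proposals}

Let $\Pi$ be the standard Gaussian distribution on $\R^2$, let $B=[-1,1]^2$
and $h=\ind_B$. Thus $\theta^\ast=\Pi(B)<1$. Given $A,c>0$, set
$r(\theta)=e^{A(1+\theta)}$ for $\theta\in\R$, and
\begin{equation}\label{eq:family}
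Q(\theta)=\mathcal N\left(
\begin{pmatrix}\sin\big(r(\theta)^{20}\big)\\0\end{pmatrix},
\begin{pmatrix}r(\theta)^{-2}&0\\0&r(\theta)^{2c}\end{pmatrix}\right).
\end{equation}
The density is real analytic in $(x,\theta)$. Since $B$ is compact, the triple
is admissible and $\psi=h$ meets the condition quoted above.

\begin{theo}\label{thm:gauss}
Assume that $N_t\le C_0(1+\Omega_{t-1})^{1-\gamma}$ for all $t$, for some
$C_0$ and $\gamma\in(0,1]$, and let $c\ge32/\gamma$. There is
$A_0=A_0(C_0,\gamma,c)$ such that, for $A\ge A_0$, rule {\rm(O)} started from
$\theta_1=0$ satisfies
\[
\prob\left(\theta_T\ge\frac{\log\Omega_T}{A(c+8)}-2
\ \text{ for all }T\ge1\right)\ge1-3e^{-\sqrt A}.
\]
\end{theo}

The hypothesis covers constant sample sizes and all sizes $N_t\asymp t^k$ with
$k>0$. Take $N_t=t^2$ and $c=96$. The estimate $\hPi_T(\ind_B)$ then tends to
$\Pi(B)$ almost surely under (M), and to $+\infty$ with high probability under
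(O).

\subsection{Failure for arbitrary sample sizes}

The proposals \eqref{eq:family} fit their target poorly, and the sample sizes
above cannot grow geometrically. Neither feature is needed for failure.
Consider
\begin{equation}\label{eq:unif}
\X=(0,1),\quad\pi\equiv1,\quad h=1+\ind_{(1/2,1)},\quad
\theta^\ast=3/2,\quad\theta_1=0.
\end{equation}
Put $(\theta_\infty,p_0)=(+\infty,0)$ for rule (O), and
$(\theta_\infty,p_0)=(2,2^{1-N_1})$ for rule (N).

\begin{theo}\label{thm:any}
Fix any sequence $(N_t)$, one of the rules {\rm(O)} and {\rm(N)}, a number
$\eps\in(0,1)$ and a continuous nondecreasing function $\Phi$ on $[0,\infty)$
with $\Phi(0)=0$. There is an admissible family for \eqref{eq:unif} such that
$Q(\theta)=\Pi$ for all $\theta$ near $\theta^\ast$,
\begin{equation}\label{eq:close}
q\le(1+\eps)\pi,\qquad
\sup_{\theta\in\R}\int\Phi\left(\left|\frac{\pi(x)}{q(x,\theta)}-1\right|
\right)\Pi(\dd x)\le\eps,
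\end{equation}
and such that, with probability at least $1-\eps-p_0$,
\[
\theta_T\to\theta_\infty\qquad\text{and}\qquad
\hPi_T\big(\ind_{(0,1/2]}\big)\big/\hPi_T(1)\to0 .
\]
\end{theo}

In the limit, the normalised output gives no mass to a set of probability
$1/2$. Yet \eqref{eq:close} allows us to impose uniformly bounded exponential
moments on the classical weights. If $(N_t)$ is increasing and
$\sum_t1/N_t<\infty$, the modified AMIS on the same family is strongly
consistent for every bounded $\psi$.

\subsection{The critical growth of the weights}

Set $\mu=\Pi(\|h\|)$, which is finite for an admissible triple, and
\[
W(R)=\sup\left\{\frac{\pi(x)\|h(x)\|}{q(x,\theta)}:\ x\in\X,\
\|\theta\|\le R\right\}.
\]

\begin{theo}\label{thm:sharp}
Consider rule {\rm(O)}.
\begin{enumerate}
\item[\rm(a)] Let the triple be admissible, with $\mu>0$ and $W(R)<\infty$ for
all $R$. For any $(N_t)$ and any $\theta_1$, almost surely
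$\limsup_T\|\theta_{T+1}\|/\log\Omega_T\le\mu$. If moreover
\begin{equation}\label{eq:subcrit}
\liminf_{R\to\infty}\frac{\log W(R)}R<\frac1\mu,
\end{equation}
then $\theta_T\to\theta^\ast$ almost surely. In that case
$\hPi_T(\psi)\to\Pi(\psi)$ almost surely for every $\psi$ such that
$\pi\psi/q$ is bounded on each set $\X\times\{\|\theta\|\le R\}$.
\item[\rm(b)] Assume that $N_t/\Omega_t\to0$ and let $\eps\in(0,1)$. There is
an admissible family for \eqref{eq:unif} such that $W$ is finite,
$R^{-1}\log W(R)\to1/\mu$, and $\theta_T\to\infty$ with probability at least
$1-\eps$.
\end{enumerate}
\end{theo}

So the constant in \eqref{eq:subcrit} cannot be increased, and the inequality
must be strict. The first assertion of (a) applies to \eqref{eq:family} and
shows that the logarithmic order in Theorem~\ref{thm:gauss} is exact.

\section{Proof of the divergence with Gaussian proposals}\label{sec:gauss}

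We first isolate an event of high probability. On this event, the proof of
Theorem~\ref{thm:gauss} is a deterministic induction. The letter $C$ denotes
constants depending only on $(C_0,\gamma,c)$, and $A$ is taken large in terms
of these constants.

\subsection{Technical results on gains and losses}

Call a particle that falls in $B$ a \emph{hit}. Let $H_t$ be the number of
hits in the first $t$ samples, $\tau_t=\int_BS_t$, and $\alpha=\min_B\pi>0$.
Since $\theta_1=0$, we have for every $t\ge1$
\[
\theta_{t+1}=\theta_t+G_t-L_t,
\]
where the nonnegative \emph{gain} and \emph{loss} are
\[
G_t=\sum_{\substack{\text{hits }X\\ \text{of sample }t}}
\frac{\pi(X)}{S_t(X)},\qquad
L_t=\sum_{\substack{\text{hits }X\\ \text{before sample }t}}
\left(\frac{\pi(X)}{S_{t-1}(X)}-\frac{\pi(X)}{S_t(X)}\right).
\]
Each term of $L_t$ is at most $\alpha^{-1}N_tq_t(X)\{\pi(X)/S_{t-1}(X)\}^2$,
and the quantities in braces add up to $\theta_t$. Hence
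\begin{equation}\label{eq:loss}
L_t\le\alpha^{-1}\theta_t^2\,
\max\{N_tq_t(X):X\text{ a hit before sample }t\},
\end{equation}
with $\max\emptyset=0$.

For an integer $n$, let $\mathcal J_n$ be the partition of $B$ into $n^6$
squares of side $2n^{-3}$. Consider the following properties, each required
for all $T$.
\begin{enumerate}
\item[(E1)] $H_T\le2\tau_T+A$.
\item[(E2)] $\displaystyle\sum_{t\le T}\int_B\frac{N_tq_t}{1+S_t}
\le\frac2\alpha\sum_{t\le T}G_t+2\sqrt A$.
\item[(E3)] If $n\ge e^A$, $J\in\mathcal J_n$ and $\int_JS_T\ge n$, then $J$
contains a hit of the first $T$ samples.
\end{enumerate}
We apply the three parts of Lemma~\ref{lem:mart}, with $g_t=\ind_B$ for (E1)
and $g_t=\ind_B/(1+S_t)$ for (E2). The probability that one of the properties
fails is at most
\[
e^{-A}+e^{-\sqrt A}+\sum_{n\ge e^A}n^6e^{-n}\le3e^{-\sqrt A}.
\]
\emph{For the rest of this section, we assume that {\rm(E1)--(E3)} hold.}

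Write $m(\theta)=\sin(r(\theta)^{20})$, $m_t=m(\theta_t)$, $r_t=r(\theta_t)$
and $\rho_t=\max_{s\le t}r_s$. As $\theta_t\ge0$, we have $r_t\ge e^A$. Say
that time $t$ is \emph{regular} if
\begin{equation}\label{eq:regular}
r_t\ge\rho_t/2,\qquad\sum_{s<t}L_s\le1,\qquad\tau_{t-1}\le\rho_t^8.
\end{equation}
Time $1$ is regular. In the next three lemmas, we assume that $1,\dots,T$ are
regular, and we put $\rho=\rho_T$ and $\ell=\sqrt{\log\rho}$. Note that
$A\le\ell^2$, and that $1+\theta_t\le\ell^2/A$ for $t\le T$. With $\varphi$
the standard normal density and $e_t=N_tr_t^{-c}$,
\begin{equation}\label{eq:density}
N_tq_t(x)=e_t\,r_t\,\varphi\big(r_t(x_1-m_t)\big)\,\varphi(r_t^{-c}x_2).
\end{equation}

\begin{lem}\label{lem:apriori}
For $t\le T$, we have everywhere $N_tq_t\le C\rho_t^{-23}\le1$,
$S_t\le C\rho^9$ and $\|\nabla S_t\|\le C\rho^{10}$. Moreover
\[
\tau_T\le2\rho^8,\qquad\sum_{t\le T}e_t\le14\rho^8,\qquad
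H_T\le5\rho^8,\qquad\Omega_T\le14\rho^{c+8}.
\]
\end{lem}

\begin{proof}
Since $r_t\ge1$ and $|m_t|\le1$,
\[
\tau_t-\tau_{t-1}\ge N_t\cdot\int_0^1\varphi\cdot2r_t^{-c}\varphi(1)
\ge e_t/7.
\]
Thus $\sum_{s\le t}e_s\le7\tau_t$ and $\Omega_t\le7\tau_t\rho_t^c$. At a
regular time, $\Omega_{t-1}\le7\rho_t^{c+8}$, so that
\[
e_t\le C_0(8\rho_t^{c+8})^{1-\gamma}(\rho_t/2)^{-c}
\le C\rho_t^{8-\gamma c}\le C\rho_t^{-24}.
\]
By \eqref{eq:density}, $N_tq_t\le C\rho_t^{-23}\le1$. Therefore
$\tau_T\le\tau_{T-1}+4\le2\rho^8$, which bounds $\sum e_t$ and $\Omega_T$. The
bounds on $S_t$ and $\nabla S_t$ follow from \eqref{eq:density}, and the bound
on $H_T$ from (E1).
\end{proof}

\subsection{Controlling the losses}

The first lemma finds a vertical strip without hits. If there were none, the
gains would already have made the parameter larger than it is.

\begin{lem}\label{lem:gap}
There is $z\in[-1,1]$ such that $|x_1-z|\ge41\ell/\rho$ for every hit
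$(x_1,x_2)$ of the first $T-1$ samples.
\end{lem}

\begin{proof}
Write $S=S_{T-1}$. Since $N_tq_t\le1$, we have
$\log\{(1+S_t)/(1+S_{t-1})\}\le2N_tq_t/(1+S_t)$. Also
$\sum_{t<T}G_t=\theta_T+\sum_{t<T}L_t\le\ell^2/A$. So (E2) gives
\begin{equation}\label{eq:entropy}
\int_B\log(1+S)\le\frac{4\ell^2}{\alpha A}+4\sqrt A
\le\frac{C\ell^2}{\sqrt A}.
\end{equation}
Cut $B$ into $\lceil60\rho/\ell\rceil$ equal vertical strips. Their width lies
between $\ell/(60\rho)$ and $\ell/(30\rho)$.

Consider a hit $x$ with $S(x)\ge\rho^{1/2}$. The terms \eqref{eq:density} with
$r_t|x_1-m_t|>5\ell$ contribute at most $14\rho^{9-25/2}\le1$ to $S(x)$. Now
move $x$ to any other point of its strip. In each remaining term, the argument
of the first factor $\varphi$ changes by at most $\ell/30$. This factor is
therefore multiplied by at least
$\exp(-\ell^2/6-\ell^2/1800)\ge\rho^{-1/5}$. The second factor $\varphi$ is
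multiplied by at least $1/2$. Hence, on the whole strip,
\[
S\ge\tfrac12(\rho^{1/2}-1)\rho^{-1/5}\ge\rho^{1/4}.
\]
By \eqref{eq:entropy}, the proportion of strips containing such a hit is at
most $C/\sqrt A$.

Every other hit contributes at least $\alpha\rho^{-1/2}$ to
$\theta_T\le\ell^2$. These hits occupy a proportion at most
$C\ell^3\rho^{-1/2}$ of the strips. For large $A$, the total proportion of
occupied strips is thus below $10^{-4}$, and there are $5000$ consecutive
empty strips. Take for $z$ the abscissa of the centre of their union, and note
that $2500/60>41$.
\end{proof}

The mean $m(\theta)$ passes through $z$ once in each of its very short
periods. The next lemma shows that the parameter cannot move down across such
a point.

\begin{lem}\label{lem:ratchet}
Let $T_0$ be the first time at which $\rho_t\ge\rho/2$. Then
\begin{enumerate}
\item[\rm(i)] $\theta_t\ge\theta_s-2\rho^{-20}$ whenever $T_0\le s<t\le T+1$;
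\item[\rm(ii)] $\sum_{t=T_0}^TL_t\le\rho^{-11}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $w=\rho^{-22}$. For $T_0\le j\le T$, we have $\rho/4\le r_j\le\rho$, and
\eqref{eq:loss} with Lemma~\ref{lem:apriori} gives
\begin{equation}\label{eq:onestep}
L_j\le C\ell^4\rho^{-23}<w/2.
\end{equation}
Fix $s\in[T_0,T]$. On $[\theta_s-2\rho^{-20},\theta_s]$ we have
$\rho/8\le r\le\rho$. The derivative of the phase $r^{20}$ there lies between
$20A(\rho/8)^{20}$ and $20A\rho^{20}$. For large $A$, the phase covers a full
period on $[\theta_s-\rho^{-20},\theta_s]$. This interval therefore contains a
point $\beta$ with $m(\beta)=z$. On $[\beta-w,\beta]$, we have
$|m-z|\le20A\rho^{-2}\le1/\rho$.

Suppose that $j\in[T_0,T]$ and $\theta_j\in[\beta-w,\beta]$. By
Lemma~\ref{lem:gap}, every hit $x$ before sample $j$ satisfies
$r_j|x_1-m_j|\ge10\ell$, and so $N_jq_j(x)\le e_j\rho^{-49}$. Using
\eqref{eq:loss} and summing over these $j$,
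\begin{equation}\label{eq:barrier}
\sum_{j=T_0}^TL_j\,\ind\{\beta-w\le\theta_j\le\beta\}
\le C\ell^4\rho^{-41}<w/2.
\end{equation}
Assume that $\theta_t<\beta-w$ for some $t\in(s,T+1]$, and take the first such
$t$. Let $s'$ be the last time in $[s,t)$ with $\theta_{s'}\ge\beta$. Then
$\theta_j\in[\beta-w,\beta]$ for $s'<j<t$. By \eqref{eq:onestep} and
\eqref{eq:barrier},
\[
w<\theta_{s'}-\theta_t\le L_{s'}+\sum_{s'<j<t}L_j<w,
\]
which is absurd. This proves (i).

At most $H_T$ iterations in $[T_0,T]$ produce a hit, and each loses at most
$w/2$. The other iterations form at most $H_T+1$ runs. There is no gain during
a run, so its total loss is at most $2\rho^{-20}$ by (i). Since
$H_T\le5\rho^8$, the sum in (ii) is at most $C\rho^{-12}\le\rho^{-11}$.
\end{proof}

\subsection{Conclusion of the proof of Theorem~\ref{thm:gauss}}

Assume that $1,\dots,T$ are regular. We check the three conditions
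\eqref{eq:regular} at time $T+1$.

\paragraph{First condition.} It is clear if $r_{T+1}\ge\rho$. Otherwise,
apply Lemma~\ref{lem:ratchet}(i) from a time $s$ with $r_s=\rho$. This gives
$r_{T+1}\ge\rho\exp(-2A\rho^{-20})\ge\rho_{T+1}/2$.

\paragraph{Second condition.} Apply Lemma~\ref{lem:ratchet}(ii) at $T$, then
at $T_0-1$ in place of $T$, and so on until $[1,T]$ is exhausted. The value of
$\rho$ is at least halved each time, and it is never below $e^A$. Hence
$\sum_{t\le T}L_t\le2e^{-11A}\le1$.

\paragraph{Third condition.} Suppose that $\tau_T>\rho^8$. We shall find one
hit that loses too much weight. We have $\tau_{T_0-1}\le2(\rho/2)^8$, by
Lemma~\ref{lem:apriori} at time $T_0-1$, or trivially if $T_0=1$. So
$\int_B(S_T-4S_{T_0-1})\ge\rho^8/2$, and some $x\in B$ satisfies
\[
V:=S_T(x)\ge4S_{T_0-1}(x)+\rho^8/8 .
\]
Let $s$ be the first time at which $S_s(x)\ge V/3$. Then $T_0\le s\le T$ and
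$S_s(x)\le V/3+1$. Let $n=\lceil\rho\rceil$, and let $J\in\mathcal J_n$
contain $x$. By the gradient bound, $S_s$ and $S_T$ vary by at most $C\rho^7$
on $J$. Thus, on $J$,
\[
V/4\le S_s\le V/2,\qquad S_T\ge2V/3 .
\]
In particular $\int_JS_s\ge n^{-6}V\ge n$. By (E3), $J$ contains a hit $X$ of
the first $s$ samples. Since $V\le C\rho^9$,
\[
\sum_{t=s+1}^TL_t\ge\frac{\pi(X)}{S_s(X)}-\frac{\pi(X)}{S_T(X)}
\ge\frac\alpha{2V}\ge\frac{\rho^{-9}}C .
\]
This contradicts Lemma~\ref{lem:ratchet}(ii). Hence
$\tau_T\le\rho^8\le\rho_{T+1}^8$.

\medskip
All times are therefore regular. Lemma~\ref{lem:apriori} gives
$\Omega_T\le14(2r_T)^{c+8}$ for every $T$, and taking logarithms proves the
theorem.\qed

\section{Proof of the failure for arbitrary sample sizes}\label{sec:any}

We work in the setting \eqref{eq:unif}. Our proposals will be almost uniform,
except for narrow holes around earlier particles. The difficulty is that a
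proposal may depend on the past only through the single number $\theta_t$.

\subsection{Construction of the proposals}

In the next statement, the holes at time $t$ are placed at the particles lying
to the right of $b_t$, and the density in them is of order $\zeta_t$.

\begin{pro}\label{pro:holes}
Fix $(N_t)$, a rule, $\eps$ and $\Phi$ as in Theorem~\ref{thm:any}. Let
$\zeta_t\in(0,1/4]$, let $b_t\in[0,1)$ be nondecreasing, and let
$a_t\to\theta_\infty$ with $a_1=0$. For rule {\rm(N)}, assume that $b_t\to1$.
There is an admissible family with the following properties.
\begin{enumerate}
\item[\rm(i)] $Q(\theta)=\Pi$ near $\theta^\ast$, and \eqref{eq:close} holds.
\item[\rm(ii)] For each $\theta$, either $q(\cdot,\theta)\equiv1$, or
$q(\cdot,\theta)\ge\zeta_t$ for some $t$ with $a_t\le\theta+1$.
\item[\rm(iii)] The algorithm can be coupled with independent uniform
variables $U^t_i$ so that the following holds on an event of probability at
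least $1-\eps-p_0$. For every $T$ such that $\theta_t\ge a_t$ for all
$t\le T$, we have $X^t_i=U^t_i$ for all $t\le T$, and
\begin{align}
S_T(U^t_i)&\le\Omega_t+1+3\sum_{s\le T}N_s\zeta_s
&&\text{if }t\le T\text{ and }U^t_i>b_T,\label{eq:frozen}\\
S_T(x)&\ge\Omega_T/2&&\text{if }0<x\le b_1-1/4.\label{eq:left}
\end{align}
\end{enumerate}
\end{pro}

\begin{proof}
Choose positive numbers $\eta_t$ and $\delta_t$ such that
\[
N_t\eta_t\le\eps2^{-t-2},\quad\Phi(2\eta_t)\le\eps/2,\quad
\delta_t\le\eta_t\zeta_t,\quad\delta_t\Phi(1/\zeta_t)\le\eps/2.
\]

\paragraph{A tree of histories.} We construct a tree with finite generations.
Generation $1$ is a single root. Generation $t$ comes with a finite family
$\mathcal P_t$ of disjoint closed intervals in $(0,1)\setminus\{1/2\}$, called
\emph{cells}. Each cell has length at most $\delta_{t+1}/(4\Omega_t)$, and the
cells leave uncovered a set of measure at most $\eps2^{-t-2}/\Omega_t$.

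The children of a node $\nu$ of generation $t$ are the pairs $(\nu,n)$, where
$n=(n_J)_{J\in\mathcal P_t}$ is a vector of nonnegative integers with sum
$\Omega_t$. For rule (N), we also require that $n$ charge cells on both sides
of $1/2$. The \emph{marked} cells of the child $(\nu,n)$ are those
$J\in\mathcal P_t$ that meet $(b_{t+1},1)$ and have $n_J>0$. The root has no
marked cell.

Each node $\nu$ of generation $t$ will carry a continuous probability density
$p^\nu$ on $[0,1]$. We put $S^\nu=S^{\nu'}+N_tp^\nu$, where $\nu'$ is the
parent of $\nu$, and $S^{\nu'}=0$ if $\nu$ is the root. Suppose that the cells
and densities of all generations before $t$ have been chosen, and let $\nu$ be
of generation $t$. It has at most $\Omega_{t-1}$ marked cells. They have an
open neighbourhood $O_\nu\subset(b_t-\delta_t,1)\cap(0,1)$ of measure at most
$\delta_t$. Take a continuous $u:[0,1]\to[0,1]$ that vanishes on the marked
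cells and equals $1$ off $O_\nu$. The density
\[
\tilde p^{\,\nu}=2\zeta_t+(1-2\zeta_t)\,u\Big/\!\int u
\]
equals $2\zeta_t$ on the marked cells. It lies in $[2\zeta_t,1+\eta_t/2]$
everywhere, and is at least $1$ off $O_\nu$.

The finitely many functions $S^{\nu'}+N_t\tilde p^{\,\nu}$ are uniformly
continuous. So, if $\mathcal P_t$ is fine enough, each is at uniform distance
less than $\min(\zeta_t,\eta_t/2)$ from a continuous function $S^\nu$ that has
the same integral and is constant on every cell of $\mathcal P_t$. Indeed, use
the midpoint value on each cell, interpolate between cells, and add a constant
to restore the integral. Call $s_{\nu,J}$ the value of $S^\nu$ on $J$. These
values can still be moved freely in a small open set, the integral being
restored by a bump between two cells. Choosing them one at a time outside a
countable set, we make \emph{all the numbers $s_{\nu,J}$, over all nodes and
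cells, algebraically independent over $\mathbb Q$}. The density
$p^\nu=(S^\nu-S^{\nu'})/N_t$ satisfies
\begin{equation}\label{eq:pnu}
\zeta_t\le p^\nu\le1+\eta_t,\qquad
p^\nu\le3\zeta_t\text{ on marked cells},\qquad
|p^\nu-1|\le\eta_t\text{ off }O_\nu .
\end{equation}

\paragraph{Labels.} Give the root the label $0$. For a child $(\nu,n)$, put
\[
\Lambda=\sum_{J\subset(0,1/2)}\frac{n_J}{s_{\nu,J}},\qquad
\Gamma=\sum_{J\subset(1/2,1)}\frac{n_J}{s_{\nu,J}}.
\]
Its label is $\Lambda+2\Gamma$ for rule (O), and
$1+\Gamma/(\Lambda+\Gamma)$ for rule (N). This is the value that the rule
returns when $S_t=S^\nu$ and the particles have cell counts $n$.

Each such label is a nonconstant rational function, with rational
coefficients, of the variables $1/s_{\nu,J}$. It is therefore irrational.
Children of different nodes involve disjoint sets of variables, so their
labels differ. Children of the same node give different rational functions.
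This is clear for (O). For (N), the ratio $\Gamma/\Lambda$ of two nonzero
linear forms in disjoint variables determines $n$ up to a factor, which is
fixed by $\sum n_J=\Omega_t$. Hence all labels are distinct.

\paragraph{The family.} Say that a node of generation $t$ is \emph{kept} if
its label is at least $a_t$. Generations are finite, labels are below
$\theta_\infty$, and $a_t\to\theta_\infty$. So the labels of kept nodes can
accumulate only at $\theta_\infty$. Surround them by pairwise disjoint closed
intervals that avoid $\theta^\ast$ and $\theta_\infty$, of radius at most
$1/t$ in generation $t$. Let $\chi_\nu:\R\to[0,1]$ be continuous, supported in
the interval of $\nu$, and equal to $1$ at its label. Define
\[
q(x,\theta)=1+\sum_{\nu\text{ kept}}\chi_\nu(\theta)\big(p^\nu(x)-1\big).
\]
Each $q(\cdot,\theta)$ is either uniform or a convex combination of the
uniform density and one $p^\nu$. This gives (ii) and $q\le1+\eps$. The sum is
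locally finite away from $\theta_\infty$. So $q$ and $v$ are continuous there,
and $q=1$ near $\theta^\ast$.

If $\theta$ is in the interval of a node $\nu$ of generation $t$, then
$|1/q(\cdot,\theta)-1|$ is at most $2\eta_t$ off $O_\nu$ and at most
$1/\zeta_t$ on $O_\nu$. This yields \eqref{eq:close}, and also
$\int|1/q(\cdot,\theta)-1|\le3\eta_t$. For rule (N), the last bound shows that
$v$ is continuous at $\theta_\infty=2$. Since $b_t\to1$, the sets $O_\nu$
eventually miss any compact subset of $(0,1)$. So $q$ is jointly continuous at
$\theta=2$ too, by \eqref{eq:pnu}. The family is admissible and satisfies (i).

\paragraph{The coupling.} Given the past, draw the pairs $(X^t_i,U^t_i)$
independently from a maximal coupling of $Q(\theta_t)$ and $\Pi$. The $U^t_i$
are then independent and uniform. We discard three events.
\begin{itemize}
\item For some $t$, $\theta_t$ is the label of a kept node of generation $t$,
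and $X^t_i\ne U^t_i$ for some $i$. By \eqref{eq:pnu}, this has probability at
most $\sum_tN_t\eta_t\le\eps/4$.
\item For some $t$, a point $U^s_i$ with $s\le t$ lies in no cell of
$\mathcal P_t$. This has probability at most $\eps/4$.
\item For rule (N) only, all the $U^1_i$ lie on the same side of $1/2$. This
has probability $p_0$.
\end{itemize}
Outside these events, suppose that $\theta_t\ge a_t$ for all $t\le T$. Then
$\theta_1,\dots,\theta_{T+1}$ are the labels along a branch
$\nu_1,\dots,\nu_{T+1}$ starting at the root. Indeed, if this holds up to time
$t\le T$, then $\nu_t$ is kept. So $q_t=p^{\nu_t}$, $S_t=S^{\nu_t}$ and
$X^t_i=U^t_i$. Consequently $\theta_{t+1}$ is the label of $(\nu_t,n)$, where
$n$ counts the first $\Omega_t$ particles in the cells of $\mathcal P_t$.

A particle $U^t_i>b_T$ lies in a marked cell of $\nu_s$ for every
$s\in(t,T]$. A point $x\le b_1-1/4$ lies in none of the sets $O_{\nu_s}$.
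Summing the bounds \eqref{eq:pnu} gives \eqref{eq:frozen} and
\eqref{eq:left}.
\end{proof}

\subsection{Conclusion of the proof of Theorem~\ref{thm:any}}

Take $\zeta_t=2^{-t}/(3N_t)$, so that the right side of \eqref{eq:frozen} is
at most $3\Omega_t$. For independent uniform variables and $b<1$, put
\[
Z_T(b)=\sum_{t\le T}\frac{\#\{i:U^t_i>b\}}{3\Omega_t}.
\]
The summands are independent, nonnegative and bounded, with means
$(1-b)N_t/(3\Omega_t)$. Whatever the sample sizes,
$\sum_tN_t/\Omega_t=\infty$, because its tail from $s+1$ to $T$ is at least
$1-\Omega_s/\Omega_T$. By the three-series theorem, $Z_T(b)\to\infty$ almost
surely. We can thus choose deterministic times $T_2<T_3<\cdots$ with
\[
\prob\big(Z_{T_k}(1-2^{-k})<k\big)\le\eps2^{-k}.
\]
Set $(b_T,z_T)=(1-2^{-k},k)$ for $T_k\le T<T_{k+1}$, and $(b_T,z_T)=(3/4,0)$
for $T<T_2$. With probability at least $1-\eps$, we have $Z_T(b_T)\ge z_T$ for
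all $T$.

Apply Proposition~\ref{pro:holes} with $a_{T+1}=z_T$ for rule (O), and
$a_{T+1}=1+z_T/(z_T+2)$ for rule (N). Work on the intersection of the last
event with that of (iii). If $\theta_t\ge a_t$ for all $t\le T$, then
\eqref{eq:frozen} and \eqref{eq:left} give
\[
\hPi_T\big(\ind_{(1/2,1)}\big)\ge Z_T(b_T)\ge z_T,\qquad
\hPi_T\big(\ind_{(0,1/2]}\big)\le2.
\]
For either rule, it follows that $\theta_{T+1}\ge a_{T+1}$. By induction,
these bounds hold for all $T$. As $z_T\to\infty$, they imply both limits of
the theorem, with probability at least $1-2\eps-p_0$. It remains to replace
$\eps$ by $\eps/2$.\qed

\section{Proof of the critical growth rate}\label{sec:sharp}

\subsection{A logarithmic bound on the parameter}

Assume the hypotheses of the first sentence of Theorem~\ref{thm:sharp}(a).
Write $f=\pi\|h\|$ and $R_T=\max_{t\le T}\|\theta_t\|$. Integrating
$f\le W(R)q(\cdot,0)$ shows that $W(R)\ge\mu>0$.

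\begin{lem}\label{lem:log}
For each $\sigma\in(0,1]$, there is an almost surely finite random variable
$Y$ such that, for all $T$,
\[
\|\theta_{T+1}\|\le(1+\sigma)\,\mu\log\min\{W(R_T),\Omega_T\}+Y .
\]
\end{lem}

\begin{proof}
For $\lambda>0$, put
\[
M_T(\lambda)=\sum_{t\le T}\sum_i\frac{f}{\max(S_t,\lambda f)}(X^t_i),
\qquad
K_T(\lambda)=\sum_{t\le T}\int\frac{f\,N_tq_t}{\max(S_t,\lambda f)}.
\]
Since $N_tq_t=S_t-S_{t-1}$, comparison with an integral and then Jensen's
inequality give
\begin{align*}
K_T(\lambda)&\le\int_{f>0}f(x)\int_0^{S_T(x)}
\frac{\dd u}{\max(u,\lambda f(x))}\,\dd x\\
&\le\int_{f>0}f\Big\{1+\log\Big(1+\frac{S_T}{\lambda f}\Big)\Big\}
\le\mu+\mu\log\Big(1+\frac{\Omega_T}{\lambda\mu}\Big).
\end{align*}
Lemma~\ref{lem:mart}(i), with $g_t=\lambda f/\max(S_t,\lambda f)$, yields
\[
\prob\big(\exists T:\ M_T(\lambda)>(1+\sigma)K_T(\lambda)+y\big)
\le e^{-\sigma\lambda y}.
\]
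Let $\lambda_j=2^j/W(\|\theta_1\|)$ for $j\ge0$. The sum of these bounds over
$j$ tends to $0$ as $y\to\infty$. Hence
$\sup_{j,T}\{M_T(\lambda_j)-(1+\sigma)K_T(\lambda_j)\}$ is almost surely
finite.

We have both $S_T\ge\lambda_0f$ and $S_T\ge\Omega_Tf/W(R_T)$. Take the largest
$j$ with $\lambda_j\le\max\{\lambda_0,\Omega_T/W(R_T)\}$. Then
$S_T\ge\max(S_t,\lambda_jf)$ for $t\le T$, so that
$\|\theta_{T+1}\|\le M_T(\lambda_j)$. Finally
$\Omega_T/\lambda_j\le\min\{2W(R_T),\Omega_T/\lambda_0\}$, and the constants
can be absorbed in $Y$.
\end{proof}

\subsection{Consistency below the critical rate}

The first assertion of Theorem~\ref{thm:sharp}(a) follows from
Lemma~\ref{lem:log}. Under \eqref{eq:subcrit}, take $\sigma$ small enough.
Almost surely there is then a random $R\ge\|\theta_1\|$ with
$(1+\sigma)\mu\log W(R)+Y\le R$. As $W$ is nondecreasing, $R_T\le R$ for all
$T$ by induction.

It remains to prove convergence on the event $\{\sup_t\|\theta_t\|\le R\}$,
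for a fixed integer $R$. This is a standard uniform law of large numbers; a
similar compactness argument appears in \citet{HGS}. Let $\mathcal D$ be the
convex hull of $\{q(\cdot,\theta):\|\theta\|\le R\}$. The functions
$g_D=\pi\psi/D$, $D\in\mathcal D$, are bounded by a common constant $M$. Put
\[
\Delta_T(g)=\frac1{\Omega_T}\Big\{\sum_{t\le T}\sum_ig(X^t_i)-\int gS_T\Big\}.
\]
For each fixed bounded $g$, $\Delta_T(g)\to0$ almost surely, by the strong law
for bounded martingale differences. On our event, $D_T=S_T/\Omega_T$ belongs
to $\mathcal D$, and $\hPi_T(\psi)-\Pi(\psi)=\Delta_T(g_{D_T})$.

Fix $\eps>0$. By Scheff\'e's lemma, $\theta\mapsto Q(\theta)$ is continuous in
total variation. So there is a compact $K\subset\X$ with
$Q(\theta)(K^c)\le\eps$ whenever $\|\theta\|\le R$. On $K$, the class
$\mathcal D$ is equicontinuous, bounded and bounded away from $0$, and
$\pi\psi$ is bounded. By the Arzel\`a--Ascoli theorem, the class
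$\{g_D\ind_K\}$ has a finite $\eps$-net $g_1,\dots,g_k$ for the uniform norm.
On our event,
\[
\sup_{D\in\mathcal D}|\Delta_T(g_D)|\le\max_j|\Delta_T(g_j)|+2\eps
+M\big(|\Delta_T(\ind_{K^c})|+2\eps\big).
\]
Letting $T\to\infty$ and then $\eps\to0$ along a sequence proves that
$\hPi_T(\psi)\to\Pi(\psi)$. Taking for $\psi$ the coordinates of $h$ gives
$\theta_T\to\theta^\ast$.\qed

\subsection{Divergence at the critical rate}

We prove Theorem~\ref{thm:sharp}(b) with Proposition~\ref{pro:holes}, taking
$b_t=0$ and $\zeta_t=\Omega_t^{-1/2}/4$. Since
$\sum_{s\le T}N_s\Omega_s^{-1/2}\le2\sqrt{\Omega_T}$, the right side of
\eqref{eq:frozen} is at most $\Omega_t+3\sqrt{\Omega_T}$. For independent
uniform variables, put
\[
Z_T=\sum_{t\le T}\sum_i\frac{h(U^t_i)}{\Omega_t+3\sqrt{\Omega_T}}.
\]
List these variables in order as $U_1,U_2,\dots$. If $U_j$ belongs to sample
$t$, then $\Omega_t/j\to1$ as $j\to\infty$, because $N_t/\Omega_t\to0$. The
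series $\sum_j(h(U_j)-\mu)/j$ converges almost surely. With $n=\Omega_T$, we
therefore have almost surely
\[
Z_T\ge(1-o(1))\sum_{\sqrt n\log n\le j\le n}\frac{h(U_j)}j
=\Big(\frac\mu2-o(1)\Big)\log n .
\]
By Egorov's theorem, there are deterministic numbers
$a_{T+1}\sim(\mu/2)\log\Omega_T$ such that $Z_T\ge a_{T+1}$ for all $T\ge1$,
with probability at least $1-\eps/2$.

Apply the proposition to rule (O) with these numbers, $a_1=0$, $\Phi(u)=u$,
and $\eps/2$ in place of $\eps$. On an event of probability at least
$1-\eps$, induction gives $\theta_{T+1}\ge Z_T\ge a_{T+1}$ for all $T$. Thus
$\theta_T\to\infty$ on this event.

By part (ii) of the proposition,
$W(R)\le2\max\{1/\zeta_t:a_t\le R+1\}<\infty$. Since
$\log(1/\zeta_t)\sim\frac12\log\Omega_t\sim a_t/\mu$, we get
$\limsup_RR^{-1}\log W(R)\le1/\mu$. The lower limit is at least $1/\mu$, since
otherwise part (a) would forbid divergence.\qed

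\section{Conclusion and discussion}\label{sec:disc}

At the level of generality of \citet{MPS}, the modification of the learning
step cannot be dropped. Under (M), unbiasedness gives
$\mathbb E\|\theta_{t+1}\|\le\mu$, and their proof starts from this bound.
Under (O), the parameter can grow like $\log\Omega_t$. The accumulation of
bias that they suspected can therefore occur, and can destroy consistency. A
general theorem for the original AMIS needs a further hypothesis.
Theorem~\ref{thm:any} shows that growth of the sample sizes, even with uniform
moment bounds on the weights, is not enough. Condition \eqref{eq:subcrit} is
enough for rule (O), and its constant is optimal.

The examples have limits. The constant $A_0$ in Theorem~\ref{thm:gauss} is very
large, and we do not expect that example to be visible in a simulation. The
families of Section~\ref{sec:any} depend on the sample sizes and on the rule,
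and they rely on exact arithmetic. Theorems~\ref{thm:gauss}
and~\ref{thm:sharp} concern the unnormalised rule only. Finally, nothing here
shows that the AMIS fails with the Student or Gaussian mixture proposals used
by \citet{CMMR}. Our results show that a consistency proof for those proposals
must use more than continuity and moment conditions.

\section*{Appendix -- Maximal inequalities for adaptive samples}

\begin{lem}\label{lem:mart}
Let $g_t:\X\to[0,1]$ be $\mathcal F_t$-measurable random functions. Put
$M_T=\sum_{t\le T}\sum_ig_t(X^t_i)$ and $K_T=\sum_{t\le T}N_t\int g_tq_t$. For
$y>0$, $\sigma\in(0,1]$ and a fixed Borel set $J$,
\begin{enumerate}
\item[\rm(i)] $\prob(\exists T:\ M_T>(1+\sigma)K_T+y)\le e^{-\sigma y}$;
\item[\rm(ii)] $\prob(\exists T:\ K_T>2M_T+2y)\le e^{-y}$;
\item[\rm(iii)] $\prob(\exists T:\ \int_JS_T\ge y\text{ and the first $T$
samples miss }J)\le e^{-y}$.
\end{enumerate}
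\end{lem}

\begin{proof}
For $u\in[0,1]$, we have $e^{\sigma u}\le1+\sigma(1+\sigma)u$,
$e^{-u}\le1-u/2$ and $1-u\le e^{-u}$. By conditional independence within each
sample, the processes
\[
e^{\sigma\{M_T-(1+\sigma)K_T\}},\qquad e^{K_T/2-M_T},\qquad
e^{\int_JS_T}\,\ind\{\text{the first $T$ samples miss }J\}
\]
are nonnegative supermartingales started from $1$. By the maximal inequality,
such a process ever reaches a level $x$ with probability at most $1/x$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Cornuet et~al.(2012)]{CMMR}
Cornuet, J.-M., Marin, J.-M., Mira, A. and Robert, C.~P. (2012).
Adaptive multiple importance sampling.
\emph{Scandinavian Journal of Statistics}, 39:798--812. arXiv:0907.1254.

\bibitem[Delyon and Portier(2018)]{DP}
Delyon, B. and Portier, F. (2018).
Asymptotic optimality of adaptive importance sampling.
\emph{Advances in Neural Information Processing Systems}. arXiv:1806.00989.

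\bibitem[Herold et~al.(2026)]{HGS}
Herold, J., G\"otz, M. and Schug, A. (2026).
Asynchronous, generation-free ABC: streaming AMIS reweighting for
heterogeneous simulator workloads on HPC. arXiv:2610.29506.

\bibitem[Marin et~al.(2019)]{MPS}
Marin, J.-M., Pudlo, P. and Sedki, M. (2019).
Consistency of adaptive importance sampling and recycling schemes.
\emph{Bernoulli}, 25:1977--1998. Cited here in the version
\emph{Consistency of the Adaptive Multiple Importance Sampling},
arXiv:1211.2548.

\bibitem[Owen and Zhou(2000)]{OZ}
Owen, A. and Zhou, Y. (2000).
Safe and effective importance sampling.
\emph{Journal of the American Statistical Association}, 95:135--143.

\bibitem[Schliserman et~al.(2024)]{SSK}
Schliserman, M., Sherman, U. and Koren, T. (2024).
The dimension strikes back with gradients: generalization of gradient methods
in stochastic convex optimization. arXiv:2401.12058.

\bibitem[Thijssen and Kappen(2018)]{TK}
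Thijssen, S. and Kappen, H.~J. (2018).
Consistent adaptive multiple importance sampling and controlled diffusions.
arXiv:1803.07966.

\bibitem[Veach and Guibas(1995)]{VG}
Veach, E. and Guibas, L.~J. (1995).
Optimally combining sampling techniques for Monte Carlo rendering.
\emph{Proceedings of SIGGRAPH '95}, 419--428.

\end{thebibliography}
\end{document}
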